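\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbf E}\newcommand{\Prob}{\mathbf P}\newcommand{\eps}{\varepsilon}
\newcommand{\RA}{R_{\cA}}\newcommand{\Rad}{\mathfrak R}\newcommand{\wh}{\widehat}
\DeclareMathOperator{\fat}{fat}\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\vol}{vol}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
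\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Minimax statistical learning\\ with arbitrary ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributionally robust learning, a hypothesis is judged by its worst-case risk over an ambiguity set attached to the data-generating distribution. Existing guarantees treat one family of ambiguity sets at a time. We determine which ambiguity sets permit distribution-free learning. With no structural assumption on the sets, uniform Glivenko--Cantelli classes are learnable if and only if the worst-case risk of a \emph{single} bounded function can be estimated, at a rate that does not depend on the function. Quantitatively, if $m$ samples suffice for the plug-in estimator to evaluate each member of a convex class to accuracy $\eps$, then $\widetilde O(md)$ samples suffice for excess worst-case risk $O(\eps)$, where $d$ is the fat-shattering dimension at scale $\eps$. This holds even when uniform convergence fails. For every convex class of classifiers, the product $md$ is optimal up to logarithms and a constant factor in the scale. As an application, we give guarantees for domain adaptation under an unknown transformation of the features.
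\end{abstract}

\section{Introduction}

A classical learning problem \cite{vapnik} is specified by an instance space $\cZ$ and a class $\cF$ of loss functions $f:\cZ\to[0,1]$, which we call \textit{hypotheses}. The \textit{risk} of $f$ under a distribution $P$ is $R(P,f):=\E_P[f(Z)]$. The learner sees $n$ independent draws from $P$, with empirical distribution $P_n$, and must select a hypothesis of nearly minimal risk. Empirical risk minimization (ERM) achieves this for all $P$ whenever $\cF$ is a uniform Glivenko--Cantelli class, that is, whenever its fat-shattering dimension is finite at every scale \cite{abch}.

Distributionally robust learning changes the criterion. Each $P$ comes with an \textit{ambiguity set} $\cA(P)$ of distributions on which the hypothesis might be tested, and the benchmark is the \textit{local minimax risk}
\begin{equation}\label{eq:lmr}
\RA^*(P,\cF):=\inf_{f\in\cF}\RA(P,f),\qquad \RA(P,f):=\sup_{Q\in\cA(P)}R(Q,f).
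\end{equation}
Lee and Raginsky \cite{lr} studied this benchmark when $\cA(P)$ is a Wasserstein ball, and bounded the excess risk of the minimizer of $\RA(P_n,\cdot)$. Related guarantees are available for moment constraints \cite{ft}, divergence balls \cite{dn}, general transport costs \cite{lm}, and combinations of transport and reweighting \cite{bs}. Each rests on a dual formula for the set at hand. Moreover, the bounds for general classes in \cite{lr,dn,lm,bs} use covering numbers in the uniform norm, which are infinite for every infinite class of binary classifiers. For the $0$--$1$ loss, bounds in terms of VC dimension are known for Cressie--Read divergences, where worst-case risk is a function of ordinary risk \cite{arw}, and for adversarial perturbations, where improper learning is required \cite{mhs,montasser,hs}. These results leave a basic question about \eqref{eq:lmr} unanswered: \emph{for which ambiguity sets is learning possible, and at what cost?}

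One condition is easily seen to be necessary. A learner that can choose between a function $f$ and each constant can estimate the number $\RA(P,f)$. In this work, we show that this condition is also sufficient. The main step is the following bound. If $\RA(P_m,f)$ is an $\eps$-accurate estimate of $\RA(P,f)$ for each fixed $f$ in a convex class, then
\begin{equation}\label{eq:product}
n=O\Big(m\,\big(d\log^4(d/\eps)+\log(1/\delta)\big)\Big)
\end{equation}
samples give excess worst-case risk $O(\eps)$ with probability $1-\delta$. Here $d$ is the ordinary fat-shattering dimension of the class at scale $\eps$. A union bound over a net would give \eqref{eq:product} with the metric entropy in the uniform norm in place of $d\log^4(d/\eps)$. Thus that entropy can be replaced by the combinatorial dimension, for all ambiguity sets at once, and no dual formula is needed.

Section~\ref{sec:setup} sets up the problem and relates learning to the estimation of a single worst-case risk. It also gives an example in which estimation is easy but ERM fails.

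In Section~\ref{sec:main}, we describe a procedure that attains \eqref{eq:product} (Theorem~\ref{thm:upper}), show that the product $md$ cannot be improved (Theorem~\ref{thm:lower}), and deduce the characterization (Theorem~\ref{thm:char}). The procedure uses the binomial bagging of Hanneke and Shaeiri \cite{hs}; bagging was independently brought to adversarially robust learning by Montasser \cite{montasser}. Their criterion is an average over examples, which \eqref{eq:lmr} need not be. We instead treat whole blocks of examples as convex constraints. The sharp dependence on $d$ comes from a volumetric decomposition of convex classes (Lemma~\ref{lem:cells}).

In Section~\ref{sec:DA}, we consider domain drift caused by an unknown transformation of the features. Earlier guarantees depend on the VC dimension of all hypotheses composed with all transformations \cite{msa}. Ours can be finite when that dimension is infinite.

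The appendix contains the proofs.

\section{Local minimax risk with general ambiguity sets}\label{sec:setup}

Let $\cZ$ be a measurable space with measurable singletons, and let $\cB$ be the space of bounded measurable functions on $\cZ$ with the uniform norm. An \textit{ambiguity map} $\cA$ assigns to each distribution $P$ on $\cZ$ a nonempty set $\cA(P)$ of distributions on $\cZ$. We assume neither convexity nor continuity, nor that $P\in\cA(P)$. We adopt two measurability conventions: $\cF$ is countable, and for each $f$ under consideration $\RA(P_n,f)$ is a universally measurable function of the sample. The letters $C,c$ denote positive absolute constants that may change from line to line.

Learners output elements of $\cK:=\conv\cF$ and, unless stated otherwise, compete with all of $\cK$. An element of $\cK$ is the expected loss of a randomized choice from $\cF$.

Points $z_1,\dots,z_k$ are \textit{$\gamma$-shattered} by $\cK$ if there are levels $s_1,\dots,s_k$ such that, for every $\sigma\in\{\pm1\}^k$, some $f\in\cK$ satisfies $\sigma_i(f(z_i)-s_i)\ge\gamma$ for all $i$. The largest such $k$ is the \textit{fat-shattering dimension} $\fat_\gamma(\cK)$. With independent random signs $\sigma_i$, put
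\[
\Rad_k(\cF):=\sup_{z_1,\dots,z_k}\E\sup_{f\in\cF}\frac1k\sum_{i=1}^k\sigma_if(z_i).
\]
The class $\cF$ is uniform Glivenko--Cantelli exactly when $\Rad_k(\cF)\to0$. Since $\Rad_k(\cK)=\Rad_k(\cF)$, the definitions give
\begin{equation}\label{eq:fatrad}
\Rad_k(\cF)<\gamma\quad\Longrightarrow\quad\fat_\gamma(\cK)<k .
\end{equation}
In particular, $\fat_\gamma(\cK)\le Cv/\gamma^2$ if $\cF$ is binary with VC dimension $v$.

\subsection{Evaluation vs.\ learning}

\begin{definition}
Fix an ambiguity map $\cA$. Each of the following requirements must hold with probability at least $3/4$ under every $P$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A class $\cF$ is {\em $(n,\eps)$-learnable} if some rule maps $n$ samples to $\wh f\in\cK$ with $\RA(P,\wh f)\le\RA^*(P,\cK)+\eps$.
\item A hypothesis $f$ is {\em $(m,\eps)$-estimable} if some function of $m$ samples is within $\eps$ of $\RA(P,f)$.
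\item It is {\em $(m,\eps)$-evaluable} if the plug-in estimate $\RA(P_m,f)$ is within $\eps$ of $\RA(P,f)$.
\end{itemize}
\end{definition}

The next proposition leads from the first notion to the third. Its second part uses the classical comparison of sampling with and without replacement, together with the fact that a distribution-free estimator must also work when the truth is $P_m$.

\begin{proposition}\label{prop:necessary}
Let $\eps\in(0,1/2]$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\{f,b\}$ is $(n,\eps)$-learnable for every constant $b\in[0,1]$, then $f$ is $(\ell,3\eps)$-estimable for some $\ell\le Cn\log(2/\eps)$.
\item If $f$ is $(\ell,\eps)$-estimable, $\beta\in(0,1/4]$ and $m\ge C\ell^2\log^2(1/\beta)/\beta$, then for every $P$,
\[
\Prob\big(|\RA(P_m,f)-\RA(P,f)|>2\eps\big)\le\beta .
\]
\end{enumerate}
\end{proposition}

\subsection{An illustrative example: evaluation without uniform convergence}\label{ssec:example}

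The following variant of a construction in \cite{mhs} shows that the converse direction cannot be proved by uniform convergence. Let $\cS$ be the family of $s$-element subsets of $[2s]$, and let $\cZ=[2s]\sqcup([2s]\times\cS)$. For $A\in\cS$, let $T_A$ send $i\in[2s]$ to $(i,A)$ and fix all other points. Let $f_A$ be the indicator of $A\times\{A\}$. Take $\cF=\{f_A:A\in\cS\}$, and let $\cA(P)$ consist of the images of $P$ under the maps $T_A$.

The hypotheses have disjoint supports, so $\cF$ has VC dimension one. For a mixture $f=\sum_Aa_Af_A$,
\[
\RA(P,f)=R(P,f)+\max_{A\in\cS}a_AP(A).
\]
Hence $\E|\RA(P_m,f)-\RA(P,f)|\le1/\sqrt m$ for every $f\in\cK$.

Now let $P$ be uniform on the complement of a random $A^*\in\cS$, so that $\RA^*(P,\cF)=0$. Given $n\le s/2$ samples, every point of $[2s]$ lies in the support of $P$ with posterior probability at least $1/3$. Any rule with output in $\cF$ therefore has expected excess risk at least $1/3$. Minimizing over $\cK$ does not repair this. If $A$ avoids the sample and contains the rest of the support, then $f_A$ has empirical worst-case risk $0$ and true worst-case risk at least $1/2$.

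The example also suggests the remedy. Different hypotheses are attacked by different distributions, while a mixture must be attacked by a single one.

\section{Guarantees for arbitrary ambiguity sets}\label{sec:main}

\subsection{Excess risk bound}\label{ssec:upper}

We state the bound for a general criterion $L(P,f)$, since only two of its properties are used.

\begin{assumption}\label{as:convex}
For every distribution $P'$, the function $L(P',\cdot):\cB\to\mathbb R$ is convex and $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:eval}
For the data-generating distribution $P$ and each $f\in\cK$, we have $0\le L(P,f)\le1$ and $\Prob(|L(P_m,f)-L(P,f)|>\eps)\le1/4$.
\end{assumption}

Assumption~\ref{as:convex} holds for $L=\RA$, whatever the ambiguity map. It also holds for the worst-case risk of a real-valued predictor under a convex $1$-Lipschitz loss, in which case $\cK$ is a convex class of predictors. Assumption~\ref{as:eval} concerns one hypothesis at a time.

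Each block of $m$ examples yields a convex constraint, namely that the plug-in risk on that block be small. We seek a hypothesis that nearly satisfies most of these constraints but is computed from few of them. This is possible in classes whose shattering dimension decays like the reciprocal of the scale.

\begin{definition}
A set $\cC\subseteq\cB$ is {\em $(t_0,D)$-thin} if the following holds for all $t\ge t_0$. Let $a_1,\dots,a_j$ be $1$-Lipschitz affine functions on $\cB$, and suppose that for each $J\subseteq[j]$ some $f_J\in\cC$ satisfies
\begin{equation}\label{eq:shatter}
a_i(f_J)>t\quad(i\in J),\qquad a_i(f_J)\le0\quad(i\notin J).
\end{equation}
Then $j\le Dt_0/t$.
\end{definition}

A bound on $\fat_\eps(\cK)$ does not by itself give such decay; consider the cube $[0,1]^d$. The key fact is that the decay appears in every convex class once the values at about $\fat_\eps(\cK)$ suitable points have been fixed.

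\begin{lemma}\label{lem:cells}
There are absolute constants $c_0,C_0$ with the following property. Let $0<\eps\le c_0$ and $d\ge\max\{1,\fat_\eps(\cK)\}$. Then, for some integer $2\le D\le C_0d\log(2/\eps)$, the class $\cK$ can be partitioned into at most $(2/\eps)^D$ cells, each of which is $(C_0\eps,D)$-thin.
\end{lemma}

The second lemma is a deterministic leave-one-out bound for binomial bagging in a thin set.

\begin{lemma}\label{lem:loo}
Let $\cC$ be $(t_0,D)$-thin with $D\ge2$, let $\phi_1,\dots,\phi_k:\cB\to\mathbb R$ be convex and $1$-Lipschitz, and let $r\in\mathbb R$. For each $A\subseteq[k]$, let $g_A\in\cC$ satisfy $\phi_i(g_A)\le r$ for all $i\in A$. Put $\bar g_G:=2^{-|G|}\sum_{A\subseteq G}g_A$. Then
\[
\#\big\{i:\phi_i(\bar g_{[k]\setminus\{i\}})>r+2t_0\big\}\le2D\log D\,\log_2^2(k+1).
\]
\end{lemma}

Choose $k=\lceil CD\log^3D\rceil$ so that the right-hand side is at most $k/8$. Fix an enumeration of the set $\cK_0$ of rational convex combinations of $\cF$. Our procedure is as follows.
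\begin{enumerate}[leftmargin=*]
\item Split the sample into $N=\lfloor n/m\rfloor$ blocks of size $m$. Let $\phi_i(f)$ be the plug-in value of $L(\cdot,f)$ on block $i$.
\item For each cell $\cC$ of Lemma~\ref{lem:cells}, each level $r\in\eps\mathbb Z\cap[0,2]$ and each $A\subseteq[N]$, let $g_A$ be the first element of $\cK_0\cap\cC$ with $\phi_i(g_A)\le r$ for all $i\in A$, if there is one.
\item For each $\cC$, $r$ and $G\subseteq[N]$ with $|G|=k-1$, form the \textit{candidate} $\bar g_G$ if all its terms exist. Its \textit{score} is the least $s$ such that $\phi_i(\bar g_G)\le s$ for more than $N/2$ indices $i\notin G$.
\item Return a candidate $\wh f$ of least score, and let $\wh R$ be that score plus $\eps$. If there is no candidate, return anything.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1/2]$ and $d\ge\max\{1,\fat_\eps(\cK)\}$, and suppose that
\[
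n\ge Cm\big(d\log^4(d/\eps)+\log(1/\delta)\big).
\]
Under Assumptions~\ref{as:convex}--\ref{as:eval}, with probability at least $1-\delta$,
\[
L(P,\wh f)\;\le\;\wh R\;\le\;\inf_{f\in\cK}L(P,f)+C\eps .
\]
\end{theorem}

For $\eps>c_0$, the procedure is understood to return any hypothesis and $\wh R=1$. Note that the learner obtains a valid and nearly tight certificate $\wh R$, although Section~\ref{ssec:example} shows that plug-in values are unreliable for general data-dependent hypotheses.

\subsection{A matching lower bound}

The factors $m$ and $d$ must be multiplied, and this is so for every convex class of randomized classifiers. Let $\cH$ be a convex class of functions $\cX\to[0,1]$ that all vanish at some point $x_0$; such a point can always be adjoined. Let $\cZ=\cX\times\{0,1\}$, and let $\cK$ consist of the losses $f_h(x,y)=|h(x)-y|$ with $h\in\cH$. This class is convex, and $\fat_\gamma(\cK)=\fat_\gamma(\cH)$.

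\begin{theorem}\label{thm:lower}
Let $0<\eps\le\gamma$, $1\le d\le\fat_\gamma(\cH)$ and $m\ge128(\gamma/\eps)^2$. There is an ambiguity map under which every measurable $f:\cZ\to[0,1]$ is $(m,\eps)$-evaluable, and which has the following property. For every learner that uses
\[
n\le\frac{\eps^2}{512\gamma^2}\,md
\]
samples, there is a $P$ such that $\RA(P,\wh f)-\RA^*(P,\cK)\ge\gamma/12$ with probability at least $3/8$. If also $m\ge16/\eps^2$, one can require $P\in\cA(P)$ for all $P$.
\end{theorem}

Take $\gamma$ to be a large constant multiple of $\eps$. Over all ambiguity maps with evaluation cost $m$, the worst-case cost of learning to accuracy $C\eps$ then lies between $c\,m\fat_{C'\eps}(\cK)$ and $\widetilde O(m\fat_\eps(\cK))$.

\begin{remark}
For bounded linear predictors on a Hilbert ball, $\fat_\eps\asymp\eps^{-2}$. With the parametric evaluation cost $m\asymp\eps^{-2}$, the worst-case sample complexity is therefore $\eps^{-4}$ up to logarithms, compared with $\eps^{-2}$ for ordinary learning. So the conclusion of \cite{hs} that adversarial robustness carries no statistical cost does not extend to all ambiguity sets that are cheap to evaluate.
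\end{remark}

\subsection{Learnability with minimal assumptions}

We can now answer the question raised in the introduction.

\begin{theorem}\label{thm:char}
For an arbitrary ambiguity map $\cA$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $\eps>0$ there is an $n$ such that every class of at most two hypotheses is $(n,\eps)$-learnable.
\item For each $\eps>0$ there is an $m$ such that every hypothesis is $(m,\eps)$-estimable.
\item For each $\eps>0$ there is an $m$ such that every hypothesis is $(m,\eps)$-evaluable.
\item For each $\eps>0$ there are an $m$ and nonempty sets of distributions $\cU(S)$, $S\in\cZ^m$, such that for every $P$ and every hypothesis $f$, the following expectation is defined and
\[
\Big|\RA(P,f)-\E_{S\sim P^m}\sup_{Q\in\cU(S)}R(Q,f)\Big|\le\eps .
\]
\item For each $\eps>0$ and each sequence $r_k\to0$ there is an $n$ such that every class with $\Rad_k(\cF)\le r_k$ for all $k$ is $(n,\eps)$-learnable.
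\end{enumerate}
Moreover, let $\eps\le1/2$ and $d\ge1$. If all classes of at most two hypotheses are $(n_0,\eps)$-learnable, then every class with $\fat_\eps(\cK)\le d$ is $(n,C\eps)$-learnable for $n\ge Cn_0^2\,d\log^6(d/\eps)$.
\end{theorem}

Condition (c) is a test that works in both directions: if the plug-in estimator is not uniformly consistent, then no learning rule succeeds uniformly, even on two hypotheses. Condition (d) gives transport a special role. When $m=1$ and $\cU(z)$ consists of the point masses in a metric ball around $z$, the expectation in (d) is the adversarial, or $\infty$-Wasserstein, risk. Every learnable worst-case risk is thus a uniform limit of adversarial risks in which the adversary acts on blocks of examples.

By Proposition~\ref{prop:necessary}(ii), Theorem~\ref{thm:upper} also applies when the members of $\cK$ are merely $(\ell,\eps)$-estimable, with $m=C\ell^2$ and $2\eps$ in place of $\eps$. The square in this statement cannot be removed.

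\begin{proposition}\label{prop:square}
For every $n$ there are an ambiguity map and a class of VC dimension one with the following properties. For all $\eps\in(0,1)$, each $f\in\cK$ is $(\ell,\eps)$-estimable for some $\ell\le C\sqrt n/\eps^2$. Every learner that uses $n$ samples has expected excess risk at least $1/2$ under some $P$.
\end{proposition}

We do not know whether the square is still needed when all hypotheses, including those outside $\cK$, are estimable at the same cost.

\subsection{Example bounds}

For a binary class of VC dimension $v$, Theorem~\ref{thm:upper} applies with $d=Cv/\eps^2$. If the benchmark is $\cF$ rather than its convex hull, one can save a factor of $1/\eps$ by running the procedure with the single cell $\cF$.

\begin{corollary}\label{cor:vc}
Let $\cF$ be binary with VC dimension at most $v$, where $v\ge1$, and let $\eps,\delta\in(0,1/2]$. Under Assumptions~\ref{as:convex}--\ref{as:eval},
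\[
n\ge Cm\Big(\frac v\eps\log^3\frac v\eps+\log\frac1\delta\Big)
\]
samples suffice to find $\wh f\in\cK$ with $L(P,\wh f)\le\inf_{f\in\cF}L(P,f)+C\eps$ with probability at least $1-\delta$.
\end{corollary}

To use these results for a given ambiguity map, one only has to analyze a fixed function. We illustrate this with an adversary who may first reweight the data and then transport them. Let $\cZ$ be Polish, and for $p\ge1$, $\varrho>0$ and $M\ge1$ put
\[
\cA(P)=\{Q: W_p(P',Q)\le\varrho\text{ for some distribution }P'\le MP\}.
\]

\begin{corollary}\label{cor:wass}
Suppose that the hypotheses are upper semicontinuous and $P$ has a finite $p$th moment. Then Assumption~\ref{as:eval} holds for $L=\RA$ with $m=\lceil CM^2/\eps^2\rceil$. Hence $\widetilde O(M^2d/\eps^2)$ samples give excess risk $C\eps$, with $d$ as in Theorem~\ref{thm:upper}.
\end{corollary}

The case $M=1$ is the setting of \cite{lr}. The bound involves no uniform-norm covering numbers, smoothness, diameter or radius.

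\begin{remark}
Theorem~\ref{thm:lower} concerns the worst ambiguity map with a given evaluation cost. For a particular map, a tailored analysis may give a better power of $\eps$, as in \cite{arw,hs}. Our guarantees are also purely statistical: the procedure examines exponentially many candidates.
\end{remark}

\section{Application: Domain adaptation with unknown transformations}\label{sec:DA}

Let $\cZ=\cX\times\cY$. For a measurable map $T:\cX\to\cX$, write $P^T$ for the law of $(T(X),Y)$ when $(X,Y)\sim P$, and put $f^T(x,y):=f(T(x),y)$. Following Courty et al.\ \cite{courty}, suppose that the target domain is $Q=P^{T_*}$ for an unknown $T_*$. In \cite{lr}, $T_*$ is an optimal transport map and $Q$ is enclosed in a Wasserstein ball around $P$. The resulting bound contains a term proportional to the radius of the ball.

We suppose instead that $T_*$ belongs to a known countable family $\cT$, and guard only against those members of $\cT$ that agree with the unlabeled data. The worst-case risk $\sup_TR(P^T,f)$ is not an average over examples, because one map acts on the whole population. Montasser, Shao and Abbe \cite{msa} bound the cost of minimizing it in terms of the VC dimension of the joint class $\{f^T:f\in\cF,\,T\in\cT\}$. We need only two separate conditions.

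\begin{assumption}\label{as:orbit}
For some $v,w\ge1$, the class $\cF$ is binary with VC dimension at most $v$, and for each $f\in\cF$ the {\em orbit} $\{f^T:T\in\cT\}$ has VC dimension at most $w$.
\end{assumption}

In Section~\ref{ssec:example} we have $v=w=1$, while the joint class has dimension at least $s$. A disjoint union over all $s$ makes it infinite.

Let $\mu$ and $\nu$ be the feature distributions under $P$ and $Q$. Fix a finite nonempty set $\cG$ of binary functions on $\cX$ whose orbits also have VC dimension at most $w$, and let
\[
\Delta(T):=\max_{g\in\cG}\big|\E_\mu[g(T(X))]-\E_\nu[g(X)]\big|.
\]
Given a tolerance $\eta\in(0,1)$, the scheme has three steps.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Compute the empirical version $\wh\Delta$ of $\Delta$ from $n'$ unlabeled points of each domain.
\item Set $\wh\cT:=\{T\in\cT:\wh\Delta(T)\le\eta/2\}$.
\item Apply Corollary~\ref{cor:vc} with $\cA(P)=\{P^T:T\in\wh\cT\}$ to $n$ independent labeled source examples.
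\end{enumerate}

\begin{theorem}\label{thm:DA}
Let $\eps,\delta\in(0,1/2]$. Suppose that Assumption~\ref{as:orbit} holds and that
\[
n'\ge\frac{C}{\eta^2}\Big(w+\log\frac{|\cG|}\delta\Big),\qquad
n\ge\frac{Cw}{\eps^2}\Big(\frac v\eps\log^3\frac v\eps+\log\frac1\delta\Big).
\]
Then, with probability at least $1-\delta$,
\[
R(Q,\wh f)\le\inf_{f\in\cF}\ \sup_{T\in\cT:\,\Delta(T)\le\eta}R(P^T,f)+\eps .
\]
\end{theorem}

\begin{remark}
No term measures how far $T_*$ moves the data. The benchmark reflects only the uncertainty that remains after the tests in $\cG$. By Section~\ref{ssec:example}, a rule restricted to outputs in $\cF$ cannot minimize the worst-case risk over transformations with a sample size that depends only on $v$, $w$, $\eps$ and $\delta$.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Proposition~\ref{prop:necessary}}

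(i) The learner for $\{f,b\}$ returns a mixture $tf+(1-t)b$, whose worst-case risk is $t\RA(P,f)+(1-t)b$. When the learner succeeds, $t<1/2$ if $b<\RA(P,f)-2\eps$, and $t>1/2$ if $b>\RA(P,f)+2\eps$. Draw $C\log(2/\eps)$ independent samples of size $n$. For each $b\in\eps\mathbb Z\cap[0,1]$, run the learner on all of them and take a majority vote on whether $t<1/2$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the vote is correct for every $b$ in these two ranges. The largest $b$ with an affirmative vote, or $0$ if there is none, is then within $3\eps$ of $\RA(P,f)$.

(ii) The median of independent repetitions is an estimator $\wh\theta$ that uses $\ell'\le C\ell\log(1/\beta)$ samples and fails with probability at most $\beta/3$ under every distribution. Apply it to $Z_{i_1},\dots,Z_{i_{\ell'}}$, where the indices are independent and uniform on $[m]$. Given $Z_1,\dots,Z_m$, this is an i.i.d.\ sample from $P_m$. Thus $|\wh\theta-\RA(P_m,f)|>\eps$ has probability at most $\beta/3$. Given distinct indices, it is an i.i.d.\ sample from $P$. Thus $|\wh\theta-\RA(P,f)|>\eps$ has probability at most $\beta/3+\ell'^2/(2m)\le2\beta/3$. The triangle inequality finishes the proof. \qed

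\section{Proofs for Section~\ref{sec:main}}

We use the following theorem of Mendelson and Vershynin \cite[Theorem~1]{mv}.

\begin{proposition}\label{prop:mv}
There are absolute constants $C_1\ge1$ and $c_1\in(0,1]$ such that, for every class $\cH$ of functions bounded by $1$, every probability measure $\mu$ and every $t\in(0,1)$, the class can be covered by at most $(2/t)^{C_1\fat_{c_1t}(\cH)}$ balls of radius $t$ in $L^2(\mu)$.
\end{proposition}

We also use two elementary facts. Both follow by comparing support functions.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If points $x^\sigma\in\mathbb R^j$, $\sigma\in\{\pm1\}^j$, satisfy $\sigma_ix^\sigma_i\ge s\ge0$ for all $i$, then their convex hull contains $[-s,s]^j$.
\item If $E\subset\cB$ is finite and $\xi$ is a linear functional on $\cB$ of norm at most $1$, then $(\xi(u))_{u\in E}$ lies in the closed convex hull of the vectors $\pm(u(z))_{u\in E}$, $z\in\cZ$.
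\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:cells}}

Take $c_0=c_1/2$, and consider the symmetric convex set
\[
B:=\cK-\cK+\{u\in\cB:\|u\|_\infty\le\eps\}.
\]
For a finite set $I\subset\cZ$, let $V(I)$ be the Lebesgue measure of the restriction $B|_I\subset\mathbb R^I$, with $V(\emptyset)=1$.

\paragraph{Step 1: choosing the points.}
Apply Proposition~\ref{prop:mv} with $t=\eps/c_1$ and the uniform measure on $I$. It covers $\cK|_I$ by at most $N_0:=(2/\eps)^{C_1d}$ Euclidean balls of radius $\eps\sqrt{|I|}/c_1$. Hence $B|_I$ is covered by at most $N_0^2$ balls of radius $3\eps\sqrt{|I|}/c_1$. A ball of radius $\sqrt{|I|}$ in $\mathbb R^I$ has volume at most $5^{|I|}$. With $\tau:=30\eps/c_1$, we obtain
\[
V(I)\,\tau^{-|I|}\le N_0^2\,2^{-|I|}.
\]
The supremum of the left-hand side over $I$ is therefore finite, and it is at least $1$. Fix an $I$ that attains at least half of it. Then $|I|\le D:=\lceil1+2\log_2N_0\rceil$, and for every finite $J$ disjoint from $I$,
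\begin{equation}\label{eq:maximal}
V(I\cup J)\le2\tau^{|J|}V(I).
\end{equation}
Partition $\cK$ according to the vector $(\lfloor f(z)/\eps\rfloor)_{z\in I}$. There are at most $(2/\eps)^D$ cells, and two members of one cell differ by at most $\eps$ on $I$.

\paragraph{Step 2: the central section has small projections.}
Let $B_0:=\{u\in B:u|_I=0\}$, and let $J$ be disjoint from $I$ with $|J|=j\ge1$. The Rogers--Shephard inequality \cite{rs} gives
\begin{equation}\label{eq:rs}
V(I)\,\vol(B_0|_J)\le\binom{|I|+j}{j}V(I\cup J).
\end{equation}
We recall the argument, for nonempty $I$. Let $\|\cdot\|$ be the gauge of $B|_I$. If $\|y\|<s<1$, then by convexity the fiber of $B|_{I\cup J}$ over $y$ contains a translate of $(1-s)B_0|_J$. So this fiber has volume at least $(1-\|y\|)^j\vol(B_0|_J)$. The integral of $(1-\|y\|)^j$ over $B|_I$ equals $V(I)/\binom{|I|+j}{j}$, which proves \eqref{eq:rs}.

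Combining \eqref{eq:maximal} and \eqref{eq:rs},
\begin{equation}\label{eq:section}
\vol(B_0|_J)\le2\tau^j\binom{D+j}{j}\le\big(2e\tau(1+D/j)\big)^j .
\end{equation}

\paragraph{Step 3: from points to linear functionals.}
Let $E\subset B_0$ be finite, and let $\xi_1,\dots,\xi_j$ be linear functionals of norm at most $1$. We claim that the image of $\conv E$ under $(\xi_1,\dots,\xi_j)$ also has volume at most the right-hand side of \eqref{eq:section}.

For $x_1,\dots,x_j\in\mathbb R^E$, let $\Psi(x_1,\dots,x_j)$ be the volume of the image of the probability simplex of $\mathbb R^E$ under $p\mapsto(\langle x_i,p\rangle)_{i\le j}$. Fix all arguments except $x_i$. They cut the simplex into convex fibers, and by Fubini's theorem $\Psi$ is the integral of the oscillation of $\langle x_i,\cdot\rangle$ on these fibers. Thus $\Psi$ is a seminorm in each argument. By (F2), applied to one argument at a time, it suffices to treat point evaluations $\xi_i(u)=u(z_i)$. If the $z_i$ are distinct and lie outside $I$, then \eqref{eq:section} applies. Otherwise the volume is zero. This proves the claim.

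\paragraph{Step 4: the cells are thin.}
Let $t\ge t_0:=4e\tau$, and suppose that \eqref{eq:shatter} holds within one cell, with $j\ge1$. Let $\xi_i$ be the linear part of $a_i$. For $J\subseteq[j]$, let $u_J$ be the function $f_J-f_{[j]\setminus J}$ with its values on $I$ replaced by zero. The modification has uniform norm at most $\eps$. Hence $u_J\in B_0$, and
\[
\xi_i(u_J)>t-\eps\ge t/2\quad(i\in J),\qquad\xi_i(u_J)<-t/2\quad(i\notin J).
\]
By (F1), the image of $\conv\{u_J\}$ contains a cube of volume $t^j$. Step~3 gives $t\le2e\tau(1+D/j)$. Since $2e\tau=t_0/2\le t/2$, it follows that $j\le Dt_0/t$. Finally, $t_0$ is an absolute constant multiple of $\eps$, and thinness is preserved when $t_0$ is increased. \qed

\subsection{Proof of Lemma~\ref{lem:loo}}

As in \cite{hs}, we fix a witness for each leave-one-out violation and then count error patterns. Our witnesses are subgradients; a related linearization appears in \cite{cly}.

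Write $w_i:=\bar g_{[k]\setminus\{i\}}$. Since $\phi_i$ is convex and $1$-Lipschitz, there is a $1$-Lipschitz affine function $a_i\le\phi_i-r$ with equality at $w_i$. It does not depend on $A$, and $a_i(g_A)\le0$ whenever $i\in A$. Let $A$ be a uniformly random subset of $[k]$. Then $\phi_i(w_i)-r=\E[a_i(g_A)\mid i\notin A]$. With $J_t(A):=\{i:a_i(g_A)>t\}$, Jensen's inequality gives
\begin{equation}\label{eq:layer}
\sum_{i=1}^k(\phi_i(w_i)-r-t_0)_+\le2\,\E\sum_{i=1}^k(a_i(g_A)-t_0)_+=2\int_{t_0}^\infty\E|J_t(A)|\,\mathrm dt .
\end{equation}

Fix $t\ge t_0$ and put $j:=\lfloor Dt_0/t\rfloor$. Associate with each $A$ a pattern in $\{0,1,*\}^k$, whose $i$th entry is $0$ if $a_i(g_A)\le0$, is $1$ if $a_i(g_A)>t$, and is $*$ otherwise. We claim that the stars can be filled in so that at most $2^{j\log_2^2(k+1)}$ distinct binary strings result. This is the disambiguation lemma of \cite{ahhm}, whose proof we include.

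For a set $H$ of patterns, let $s(H)$ be the number of subsets of $[k]$ on which $H$ realizes all binary strings. Then $s(H)\ge1$ if $H$ is nonempty, and $s(H)\le(k+1)^j$ by thinness. Let $H_{i,b}$ consist of the patterns in $H$ with entry $b$ at $i$. We have $s(H)\ge s(H_{i,0})+s(H_{i,1})$. Indeed, a set counted on the right omits $i$, and if it is counted twice, its union with $\{i\}$ is also counted on the left.

To fill in a given pattern, start with the set $H$ of all the patterns and scan $i=1,\dots,k$. Let $b$ maximize $s(H_{i,b})$, with ties going to $0$. If the entry at $i$ is $1-b$, write $1-b$ and replace $H$ by $H_{i,1-b}$. Otherwise write $b$. The given pattern stays in $H$, and each replacement at least halves $s(H)$. So there are at most $j\log_2(k+1)$ replacements. Their positions determine the written string, which proves the claim.

Let $S(A)$ be the set of ones in the string for $A$, and let $\cS$ be the family of all these sets. Then $J_t(A)\subseteq S(A)$ and $S(A)\cap A=\emptyset$. Consequently,
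\[
\E\,2^{|S(A)|}\le\sum_{S\in\cS}2^{|S|}\,\Prob(A\cap S=\emptyset)=|\cS| .
\]
By Jensen's inequality, $\E|J_t(A)|\le\lfloor Dt_0/t\rfloor\log_2^2(k+1)$. This vanishes for $t>Dt_0$, so \eqref{eq:layer} is at most $2Dt_0\log D\,\log_2^2(k+1)$. Each index counted in the lemma contributes more than $t_0$ to the left-hand side of \eqref{eq:layer}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $\eps\le c_0$. Put $t_0:=C_0\eps$. The bounds on $D$ and $k$ and the hypothesis on $n$ give
\begin{equation}\label{eq:N}
N\ge C'\big(k+D\log(2/\eps)+\log(2/\delta)\big),
\end{equation}
where $C'$ is as large as we wish.

\paragraph{Some candidate has a small score.}
By Assumption~\ref{as:convex}, there is $f^*\in\cK_0$ with $L(P,f^*)\le\inf_\cK L(P,\cdot)+\eps$. Let $\cC$ be its cell, and let $r$ be the level in $[L(P,f^*)+\eps,\,L(P,f^*)+2\eps)$. Put $\Gamma:=\{i:\phi_i(f^*)\le r\}$. By Assumption~\ref{as:eval} and Hoeffding's inequality, $|\Gamma|\ge2N/3$ with probability at least $1-e^{-N/72}\ge1-\delta/2$. Suppose that this occurs.

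For this cell and level, $g_A$ exists for every $A\subseteq\Gamma$, because $f^*$ is feasible. Choose a $k$-element subset of $\Gamma$ uniformly at random, remove a uniformly random element $i$, and call the remainder $G$. By Lemma~\ref{lem:loo} and the choice of $k$, the event $\phi_i(\bar g_G)>r+2t_0$ has probability at most $1/8$. Given $G$, the index $i$ is uniform on $\Gamma\setminus G$. So, for some $G$, the inequality $\phi_i(\bar g_G)\le r+2t_0$ holds for at least
\[
\tfrac78\big(\tfrac23N-k\big)>\tfrac12N
\]
indices $i\notin G$. That candidate has score at most $r+2t_0$. Therefore
\[
\wh R\le\inf_{f\in\cK}L(P,f)+(4+2C_0)\eps .
\]

\paragraph{All scores are reliable.}
This part is a sample compression argument \cite{lw}. Fix a cell, a level and a set $G$, and condition on the blocks in $G$. They determine whether $\bar g_G$ exists and, if so, which element of $\cK$ it is. By Assumption~\ref{as:eval}, each remaining block independently satisfies $\phi_i(\bar g_G)<L(P,\bar g_G)-\eps$ with probability at most $1/4$. The score is below $L(P,\bar g_G)-\eps$ only if this happens for more than $N/2$ blocks, which has probability at most $e^{-N/8}$. The number of triples is at most $(2/\eps)^D(3/\eps)(eN/k)^k$, which is at most $e^{N/16}$ by \eqref{eq:N}. Hence, with probability at least $1-e^{-N/16}\ge1-\delta/2$, every candidate has score at least $L(P,\bar g_G)-\eps$. In particular, $L(P,\wh f)\le\wh R$. \qed

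\subsection{Proof of Theorem~\ref{thm:lower}}

Let $x_1,\dots,x_d$ be $\gamma$-shattered by $\cH$ with levels $s_1,\dots,s_d$; in particular, $\gamma\le1/2$. By (F1), for each $\sigma\in\{0,1\}^d$ there is $h_\sigma\in\cH$ with $h_\sigma(x_j)=s_j+\gamma(2\sigma_j-1)$ for all $j$. Put $M:=m\eps^2/(64\gamma^2)\ge2$.

\paragraph{The ambiguity map.}
For $j\le d$ and $y\in\{0,1\}$, consider the distribution
\[
\tfrac13\big[\delta_{(x_j,y)}+b\,\delta_{(x_0,0)}+(2-b)\,\delta_{(x_0,1)}\big].
\]
Call it $\kappa_{j,y}$ when $b=|s_j-y|$, and $\kappa'_{j,y}$ when $b=|s_j-y|+2\gamma$. For $h\in\cH$,
\begin{equation}\label{eq:kappa}
R(\kappa_{j,y},f_h)=\tfrac23+\tfrac13(1-2y)(h(x_j)-s_j),\qquad R(\kappa'_{j,y},f_h)=R(\kappa_{j,y},f_h)-\tfrac23\gamma .
\end{equation}
Let $\cU(z)$ consist of all $2d$ primed distributions, together with $\kappa_{j,y}$ if $z=(x_j,y)$. Let $\cA(P)$ consist of the mixtures $\int\kappa(z)P'(\mathrm dz)$, where $P'\le MP$ is a distribution and $\kappa(z)\in\cU(z)$ is a measurable selection.

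\paragraph{Evaluation.}
Fix any hypothesis $f$. Put $\psi_f(z):=\max_{\kappa\in\cU(z)}R(\kappa,f)$ and $\beta:=\max_{j,y}R(\kappa'_{j,y},f)$. The distributions $\kappa_{j,y}$ and $\kappa'_{j,y}$ are at total variation distance $2\gamma/3$, so $\beta\le\psi_f\le\beta+2\gamma/3$. The best $P'$ sits on the upper $1/M$ quantile of $\psi_f$, and therefore
\[
\RA(P,f)=\beta+\int_0^{2\gamma/3}\min\{1,MP(\psi_f>\beta+u)\}\,\mathrm du .
\]
Let an event have probability $p$ and empirical frequency $\wh p$. Then $|\min\{1,M\wh p\}-\min\{1,Mp\}|$ is at most $M|\wh p-p|$ if $p\le1/M$, and at most $|\wh p-p|/p$ otherwise. In both cases its expectation is at most $\sqrt{M/m}$. Thus
\[
\E|\RA(P_m,f)-\RA(P,f)|\le\tfrac23\gamma\sqrt{M/m}=\eps/12,
\]
and $f$ is $(m,\eps)$-evaluable by Markov's inequality.

\paragraph{Learning.}
Let
\[
P_\sigma:=\Big(1-\frac1M\Big)\delta_{(x_0,0)}+\frac1{Md}\sum_{j=1}^d\delta_{(x_j,\sigma_j)} .
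\]
Since $\psi_f$ is minimal at $(x_0,0)$, we have $\RA(P_\sigma,f)=d^{-1}\sum_j\psi_f(x_j,\sigma_j)$. By \eqref{eq:kappa}, this equals $(2-\gamma)/3$ for $f=f_{h_\sigma}$. For every $h\in\cH$,
\[
\psi_{f_h}(x_j,\sigma_j)\ge\tfrac12\big[R(\kappa_{j,\sigma_j},f_h)+R(\kappa'_{j,1-\sigma_j},f_h)\big]=(2-\gamma)/3 .
\]
If the guess $\mathbf 1\{h(x_j)>s_j\}$ differs from $\sigma_j$, then \eqref{eq:kappa} gives $\psi_{f_h}(x_j,\sigma_j)\ge2/3$. The excess risk is therefore at least $\gamma/3$ times the fraction of wrong guesses.

Draw $\sigma$ uniformly at random. Since $n\le Md/8$, with probability at least $3/4$ the sample misses at least $d/2$ of the points $x_j$. Given the sample, the labels of these points are independent fair bits, so at least half of them are guessed wrongly with probability at least $1/2$. Thus the excess risk is at least $\gamma/12$ with probability at least $3/8$. This remains true for some fixed $\sigma$.

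Finally, adjoining $P$ to $\cA(P)$ replaces $\RA(P,f)$ by $\max\{\RA(P,f),R(P,f)\}$. If $m\ge16/\eps^2$, the expected evaluation error is then at most $\eps/12+\eps/8<\eps/4$. The learning problem is unchanged, because $R(P_\sigma,f_h)\le1/M\le(2-\gamma)/3$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

Proposition~\ref{prop:necessary} gives (a)$\Rightarrow$(b)$\Rightarrow$(c). Under (c), Assumption~\ref{as:eval} holds for every $P$, and \eqref{eq:fatrad} bounds $\fat_\eps(\cK)$ in terms of the sequence $(r_k)$. Theorem~\ref{thm:upper}, applied with $\eps/C$ in place of $\eps$, then gives (e). Classes of at most two hypotheses satisfy $\Rad_k\le k^{-1/2}$, so (e)$\Rightarrow$(a).

Under (b), Proposition~\ref{prop:necessary}(ii) shows that $\E|\RA(P_m,f)-\RA(P,f)|\to0$ uniformly in $P$ and $f$. So (d) holds with $\cU(S)$ equal to the ambiguity set of the empirical distribution of $S$. Conversely, under (d), the average of $\sup_{Q\in\cU(S)}R(Q,f)$ over $\lceil\eps^{-2}\rceil$ independent blocks $S$ is within $2\eps$ of $\RA(P,f)$ with probability at least $3/4$. This gives (b).

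For the last assertion we may assume $\eps\le1/12$. By Proposition~\ref{prop:necessary}, every hypothesis is $(m,6\eps)$-evaluable with $m=\lceil Cn_0^2\log^2(2/\eps)\rceil$. Apply Theorem~\ref{thm:upper} at scale $6\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:square}}

Let $\pi(P)$ be the probability that $s:=\lceil C\sqrt n\rceil$ independent draws from $P$ are distinct. By the birthday bound, we can choose $C\ge1$ so that $\pi(P)\le1/2$ whenever some set of at most $n$ points has mass at least $1/3$. Let $q\ge2s^2$ be prime, and let $\Theta$ be the set of polynomials of degree at most $n$ over $\mathbb F_q$. Write $G_\theta\subset\mathbb F_q^2$ for the graph of $\theta\in\Theta$. On $\cZ=\mathbb F_q^2\sqcup\Theta$, define
\[
t_\theta(P):=(3P(G_\theta)-2)_+\cdot\min\{1,(4\pi(P)-2)_+\}\in[0,1].
\]
Two graphs share at most $n$ points, so at most one $t_\theta(P)$ is positive. Let $\cA(P)$ consist of the single distribution that gives mass $t_\theta(P)$ to each $\theta$ and the remaining mass to $(0,0)$. The hypotheses $f_\theta=1-\mathbf 1_{\{\theta\}}$ form a class of VC dimension one, and for mixture weights $a_\theta$,
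\[
\RA\Big(P,\sum_\theta a_\theta f_\theta\Big)=1-\sum_\theta a_\theta t_\theta(P).
\]
Estimate $P(G_\theta)$ and $\pi(P)$ by empirical frequencies, using $C/\eps^2$ groups of $s$ draws. Substitution gives estimates of the $t_\theta(P)$, each with mean absolute error at most $\eps/4$. The same error bound holds for any convex combination, which proves estimability.

Now let $P$ be uniform on $G_\theta$ for a uniformly random $\theta$. Then $\pi(P)\ge3/4$, so $t_\theta(P)=1$ and the local minimax risk is $0$. After $n$ observations, the posterior is uniform on at least $q$ polynomials. The expected weight that a learner assigns to $\theta$ is thus at most $1/q$. \qed

\subsection{Proof of Corollary~\ref{cor:vc}}

Suppose that \eqref{eq:shatter} holds with $f_J\in\cF$ and $j\ge1$; then $t<1$. The $f_J$ are binary, so the convex hull in (F2) is a polytope. On these functions, the linear part of $a_i$ therefore agrees with a finitely supported signed measure $\xi_i$ of total variation norm at most $1$. Let $\mu$ be the probability measure proportional to $\sum_i|\xi_i|$. Then
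\[
\|f_J-f_{J'}\|_{L^2(\mu)}\ge\|f_J-f_{J'}\|_{L^1(\mu)}\ge t\,|J\triangle J'|/j .
\]
There are at least $e^{j/8}$ subsets of $[j]$ at pairwise distance at least $j/4$. Proposition~\ref{prop:mv} at radius $t/9$ gives $j\le8C_1v\log(18/t)\le Cv/t$. So $\cF$ is $(\eps,D)$-thin with $D=\lceil Cv/\eps\rceil$. Repeat the proof of Theorem~\ref{thm:upper} with the single cell $\cF$, with $t_0=\eps$, and with $f^*$ nearly optimal in $\cF$. \qed

\subsection{Proof of Corollary~\ref{cor:wass}}

Fix $f\in\cK$, and let $\varphi_\lambda(z):=\sup_{z'}\{f(z')-\lambda d_\cZ^p(z,z')\}\in[0,1]$. For upper semicontinuous $f$ and any $P'$ with a finite $p$th moment, strong duality \cite{gk} states that
\[
\sup_{Q:\,W_p(P',Q)\le\varrho}R(Q,f)=\inf_{\lambda\ge0}\big\{\lambda\varrho^p+\E_{P'}[\varphi_\lambda]\big\}.
\]
The infimum may be restricted to $\lambda\le\varrho^{-p}$. The objective is convex and lower semicontinuous in $\lambda$, and affine in $P'$. The minimax theorem therefore gives
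\[
\RA(P,f)=\inf_{0\le\lambda\le\varrho^{-p}}\Big\{\lambda\varrho^p+\int_0^1\min\{1,MP(\varphi_\lambda>u)\}\,\mathrm du\Big\},
\]
and likewise for $P_m$. For fixed $u$, the sets $\{\varphi_\lambda>u\}$ are nested in $\lambda$, so $\E\sup_\lambda|(P_m-P)(\varphi_\lambda>u)|\le C/\sqrt m$. Thus $\E|\RA(P_m,f)-\RA(P,f)|\le CM/\sqrt m$. Markov's inequality and Theorem~\ref{thm:upper} complete the proof. \qed

\section{Proofs for Section~\ref{sec:DA}}

\subsection{Proof of Theorem~\ref{thm:DA}}

By the VC inequality and a union bound over $\cG$, we have $\sup_T|\wh\Delta(T)-\Delta(T)|\le\eta/2$ with probability at least $1-\delta/2$. Since $\Delta(T_*)=0$, this event implies
\[
T_*\in\wh\cT\subseteq\{T:\Delta(T)\le\eta\}.
\]
Condition on unlabeled data for which the event holds. For $f=\sum_ia_if_i\in\cK$ with $f_i\in\cF$, Assumption~\ref{as:orbit} gives
\[
\E|\RA(P_m,f)-\RA(P,f)|\le\sum_ia_i\,\E\sup_{T\in\cT}\big|R(P_m,f_i^T)-R(P,f_i^T)\big|\le C\sqrt{w/m}.
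\]
So Assumption~\ref{as:eval} holds at accuracy $c\eps$ with $m=\lceil Cw/\eps^2\rceil$. By Corollary~\ref{cor:vc}, with probability at least $1-\delta/2$,
\[
R(Q,\wh f)\le\RA(P,\wh f)\le\inf_{f\in\cF}\RA(P,f)+\eps\le\inf_{f\in\cF}\ \sup_{T:\,\Delta(T)\le\eta}R(P^T,f)+\eps .
\]
A union bound over the two events finishes the proof. \qed

\end{document}
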